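\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\Hi}{H^\infty}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\An}{\mathbb A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\rl}{\rho_{\mathrm{lin}}}
\newcommand{\rs}{\rho_{\mathrm{stat}}}
\newcommand{\rd}{\rho_{\mathrm{dyn}}}
\newcommand{\Ka}{K_{\mathrm a}}
\newcommand{\Th}{\Theta^{\mathrm{head}}}
\newcommand{\Tt}{\Theta^{\mathrm{tail}}}

\begin{document}
\title{The Exact Stability Margin of Nonlinear Feedback against Time-Invariant Unstructured Uncertainty}
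\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time linear plant perturbed by an unknown stable system $\Delta$ of gain at most $\rho$. The largest $\rho$ that a linear controller tolerates is given by $H^\infty$ synthesis, and it has been known since the 1980s that nonlinear controllers do no better when $\Delta$ may vary with time. We determine what they can do when $\Delta$ is linear and {\em time-invariant}, of unknown and unbounded order. A single causal output-feedback controller stabilizes the whole ball, with one bound on the $\ell_2$ gain, {\em if and only if each plant in the ball can be stabilized on its own}. The margin is therefore given by a pointwise rank test, and it can exceed the $H^\infty$ margin by any factor. For additive uncertainty it is infinite. The controller keeps a running total of signal energy, which serves both to normalize a predictor of the effect of $\Delta$ and as a budget for switching.
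\end{abstract}

\section{Introduction}
Robust control describes an imperfectly known plant by a nominal linear model and a stable perturbation $\Delta$, about which only a gain bound $\rho$ is known. By the small-gain theorem, the largest $\rho$ that a linear time-invariant (LTI) controller tolerates is the reciprocal of an optimal $H^\infty$ norm~\cite{glover,zdg}. This number is often read as a limit on feedback of any kind. The reading goes back to the 1980s, when time-varying and nonlinear controllers were found to help greatly against parametric uncertainty~\cite{kpt} and not at all against unstructured uncertainty~\cite{pt,kgp}; see the survey~\cite{psw}.

The negative results, however, give the perturbation extra freedom. In~\cite{pt} it may be nonlinear and time-varying, and in~\cite{kgp} it may move the unstable poles. Neither settles the general problem in which $\Delta$ is one fixed stable LTI system. Adaptive control does not settle it either. Its uniform gain bounds grow with the order of the plant or the covering number of the plant set~\cite{bf,rantzer,ghai}, whereas a ball of $H^\infty$ contains systems of every order and is not compact in norm. This leaves a question to which we know no earlier answer:
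\begin{center}
{\em How large a ball of stable time-invariant perturbations\\ can a single causal controller stabilize?}
\end{center}

We answer it for the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t+d^x_{t+1}, & x_0&=d^x_0,\\
z_t&=C_1x_t+d^z_t, & w&=\Delta z,\\
y_t&=C_2x_t+D_{21}w_t+d^y_t,
\end{aligned}
\end{equation}
where all signals are real vectors, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. There is no feedthrough into $z$, so the loop is well posed for every causal $\Delta$ and every controller. Write $\|f\|_t^2=\sum_{s=0}^t|f_s|^2$, with $\|f\|_{-1}=0$.

\begin{definition}\label{def:stab}
A {\em controller} is any sequence of maps $u_t=\pi_t(y_0,\dots,y_t)$. It {\em stabilizes} a set $\mathcal D$ of perturbations if there is one constant $G<\infty$ such that
\[
\|(x,u)\|_t\le G\,\|(d^x,d^z,d^y)\|_t
\]
for all $\Delta\in\mathcal D$, all disturbances and all $t$.
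\end{definition}
The definition allows no additive constant and no dependence of $G$ on $\Delta$. Any cost of learning $\Delta$ must be paid for within the gain.

Our starting point is an observation of Ganguly and Ghosh~\cite{gg} about robust constrained Markov decision processes. A {\em static} adversary, who commits to one model, and a {\em dynamic} adversary, who may change it, are equally strong against Markov policies. They separate once the policy is augmented with a budget that records what it has accumulated. The small-gain theorem says that the two adversaries are likewise equally strong against LTI controllers. We show that a controller augmented with its accumulated signal energy separates them as far as is possible.

\textbf{Our Contributions}:
\begin{itemize}[leftmargin=*]
\item We prove that one controller stabilizes all LTI perturbations of norm at most $\rho$ if and only if each rational one can be stabilized by a controller that knows it (Theorem~\ref{thm:main}). No bound on the order or the decay rate of $\Delta$ is assumed.
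\item We express this condition as a finite-dimensional test at each point of the closed unit disc (Corollary~\ref{cor:margin}). Against the dynamic adversary the $H^\infty$ margin remains optimal (Proposition~\ref{prop:dyn}), so both margins are known exactly.
\item We show that the margin for stable additive LTI uncertainty is infinite for every nominal plant (Corollary~\ref{cor:add}). The principle that nonlinear feedback cannot help against unstructured uncertainty is thus false for time-invariant perturbations.
\end{itemize}

\subsection{Other Related Works}
\textbf{Linear versus nonlinear control:} Further results showing no advantage over LTI control, again for time-varying uncertainty, appear in~\cite{sd,sp}. The work closest to ours is~\cite{kgp}. For the families treated there, an unstable pole--zero cancellation appears at the LTI margin, so no controller can go further. For stable $\Delta$ the first cancellation may occur much later, or never. We show that the whole gap can be closed.

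\textbf{Adaptive control:} Universal controllers stabilize very large classes of plants, including infinite-dimensional ones~\cite{martensson,lm}, but give no uniform gain. Finite $\ell_2$ gains are known for finite or compact sets of models~\cite{bf,rantzer} and for a fixed state dimension~\cite{ghai}. We borrow three devices from this literature: switching through a fixed list of controllers~\cite{martensson,fb}, interleaved normalized gradient predictors~\cite{grc}, and the dimension-free worst-case bound for such predictors~\cite{clw,hsk}. What is new is the reduction that makes prediction sufficient for stabilization on a whole $H^\infty$ ball (Lemma~\ref{lem:loop}).

\section{Problem Formulation}
\textbf{Notation}: We identify a signal $f$ with the formal series $\sum_{t\ge0}f_t\lambda^t$, so $\lambda$ is the delay. Let $\D$ be the open unit disc and $\T$ the unit circle. We write $\Hi$ for the bounded analytic matrix functions on $\D$ with real Taylor coefficients. Every $F\in\Hi$ satisfies $\|Ff\|_t\le\|F\|_\infty\|f\|_t$. A semicolon stacks block rows.

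\textbf{Static and dynamic adversaries}: Fix $\rho>0$. The static adversary chooses from
\[
\cB_\rho=\{\Delta\in\Hi:\ \|\Delta\|_\infty\le\rho\}.
\]
We give $\cB_\rho$ the topology of locally uniform convergence on $\D$, in which it is compact by Montel's theorem. The dynamic adversary chooses any causal map with $\|\Delta z\|_t\le\rho\|z\|_t$ for all $z$ and $t$. Let $\rs$ and $\rd$ be the suprema of the radii for which the respective sets can be stabilized.

\textbf{Normal form}: We use the standard observer-based change of variables~\cite{zdg}. Choose $F,H$ so that $A+B_2F$ and $A-HC_2$ have spectral radius less than one, and put
\[
\hat x_{t+1}=A\hat x_t+B_2u_t+He_t,\qquad \hat x_0=0,\qquad e_t=y_t-C_2\hat x_t,\qquad q_t=u_t-F\hat x_t .
\]
Causal maps $y\mapsto u$ correspond bijectively to causal maps $e\mapsto q$. The error $x-\hat x$ is driven only by $w$ and the disturbances. Hence
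\begin{equation}\label{eq:normal}
z=T_1w+T_2q+d,\qquad e=T_3w+n,
\end{equation}
where $T_1,T_2,T_3\in\Hi$ are rational, $T_1(0)=0$, $T_2(0)=0$, and $\delta=(d,n)$ is a stable causal filter of $(d^x,d^z,d^y)$. Every $\delta$ is obtained from disturbances that are stable causal filters of it: take $d^y=n$ and $d^x=\lambda Hn$, and then solve for $d^z$.

Let $\xi=(z,e,q)$, and let $v=(e,q)$ be its measured part. Each of $\|(x,u)\|_t$ and $\|\xi\|_t$ is at most a constant times the sum of the other and the disturbance norm, uniformly over $\Delta$ of gain at most $\rho$. Definition~\ref{def:stab} is therefore equivalent to a uniform bound $\|\xi\|_t\le G\|\delta\|_t$, and we use this form from now on. For $\Delta\in\cB_\rho$, equation~\eqref{eq:normal} reads
\begin{equation}\label{eq:P}
P_\Delta\xi=\delta,\qquad
P_\Delta=\begin{bmatrix}I-T_1\Delta&0&-T_2\\-T_3\Delta&I&0\end{bmatrix}.
\end{equation}
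A matrix function acting on $\xi$ is called {\em measured} if its $z$-column is zero.

\subsection{Nonlinear control does not help against the dynamic adversary}
The margin of LTI controllers against either adversary is~\cite{zdg}
\begin{equation}\label{eq:lin}
\rl=1/\gamma_\infty,\qquad \gamma_\infty=\inf_{Q\in\Hi}\ \sup_{\lambda\in\D}\ \|(T_1+T_2QT_3)(\lambda)\| .
\end{equation}
Polynomial $Q$ give the same infimum, as one sees by replacing $Q(\lambda)$ with $Q(s\lambda)$, letting $s\uparrow1$ and truncating.

\begin{proposition}\label{prop:dyn}
$\rd=\rl$.
\end{proposition}
This is essentially the theorem of Poolla and Ting~\cite{pt}. Appendix~\ref{app:dyn} proves it in the present setting, so that the two adversaries are compared under the same definition.

\section{Pointwise Stabilizability}
Exchanging the infimum and the supremum in~\eqref{eq:lin} leads to the function
\[
\gamma(\lambda)=\min_{Q}\|T_1(\lambda)+T_2(\lambda)QT_3(\lambda)\|,\qquad|\lambda|\le1,
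\]
where $Q$ ranges over complex matrices. We say that $\Delta$ is {\em regular at $\lambda$} if, at that point, $[I-T_1\Delta,\ -T_2]$ has full row rank and $[I-T_1\Delta;\ -T_3\Delta]$ has full column rank. These are the Hautus tests for the perturbed plant.

\begin{assumption}[Pointwise stabilizability]\label{ass:pt}
Every $\Delta\in\cB_\rho$ is regular at every $\lambda\in\D$, and $\rho\gamma(\lambda)<1$ for every $\lambda\in\T$.
\end{assumption}

\begin{lemma}\label{lem:nec}
If each rational $\Delta\in\cB_\rho$ is stabilized by some controller, then Assumption~\ref{ass:pt} holds.
\end{lemma}
Appendix~\ref{app:nec} contains the proof. The next three lemmas, proved in Appendix~\ref{app:linear}, draw the linear ingredients of our controller from Assumption~\ref{ass:pt}.

\paragraph{One linear controller works near the unit circle}
It need not stabilize any of the plants, but it keeps all unstable closed-loop poles away from $\T$.

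\begin{lemma}\label{lem:ann}
There are $r\in(0,1)$ and a measured polynomial matrix $\Ka$ such that the square matrix $N_\Delta=[P_\Delta;\Ka]$ is invertible on the annulus $\An=\{r\le|\lambda|<1\}$. The inverse is bounded uniformly over $\lambda\in\An$ and $\Delta\in\cB_\rho$.
\end{lemma}

\paragraph{The hidden signal is bounded by the measured ones}
Let $\xi^\tau$ denote $\xi$ with its entries before time $\tau$ set to zero.

\begin{lemma}\label{lem:obs}
There are $Z_\Delta,L_\Delta\in\Hi$, bounded uniformly over $\Delta\in\cB_\rho$, such that $L_\Delta$ is measured and
\begin{equation}\label{eq:obs}
[I,\ 0,\ 0]=Z_\Delta P_\Delta+L_\Delta .
\end{equation}
Moreover, there is $c_0\ge1$ such that, for all $\Delta\in\cB_\rho$, all solutions of~\eqref{eq:P} and all $0\le\tau\le t$,
\begin{align}
\|\xi\|_t&\le c_0(\|v\|_t+\|\delta\|_t),\label{eq:o1}\\
|e_t|&\le c_0(\|v\|_{t-1}+\|\delta\|_t),\label{eq:o2}\\
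\|P_\Delta\xi^\tau\|_t&\le c_0(\|v\|_{\tau-1}+\|\delta\|_t).\label{eq:o3}
\end{align}
\end{lemma}

\paragraph{Each plant has its own linear controller}
We abbreviate the subscript $\Delta_0$ to $0$.

\begin{lemma}\label{lem:nom}
For every $\Delta_0\in\cB_\rho$ there is a measured $K_0\in\Hi$ such that $[P_0;K_0]$ has an inverse in $\Hi$. The $q$-block of $K_0(0)$ is invertible.
\end{lemma}

\section{Algorithm}\label{sec:alg}
Our controller, Budgeted Predictive Stabilization (BPS), has two layers. A {\em local controller} handles all $\Delta\in\cB_\rho$ whose first few Taylor coefficients are close to those of a given $\Delta_0$. Such a $\Delta$ can still be far from $\Delta_0$ in norm. A {\em supervisor} tries finitely many local controllers in turn.

\paragraph{An illustration}
Take $x_{t+1}=ax_t+u_t$ with $a>1$, and $y=x+f$ with $f=\lambda\Delta u$. The signal $\zeta=a(\lambda^k-a^{-k})f$ is a finite filter of $(y,u)$, because $(1-a\lambda)f=(1-a\lambda)y-\lambda u$ and $\lambda^k-a^{-k}$ vanishes at $1/a$. A controller that knew $\zeta$ for $k$ steps ahead could apply
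\[
u_t=-ay_t+\zeta_{t+k}=-ax_t-a^{1-k}f_{t+k},
\]
which attenuates $\Delta$ as much as we like. If the first $k$ coefficients of $\Delta$ vanish, then $\zeta_{t+k}$ is a {\em fixed} linear function of the inputs before time $t$, and it can be learned. The construction below does the same for the general plant.

\paragraph{The signal to be predicted}
Fix $\Delta_0\in\cB_\rho$, and define meromorphic $J,S$ by $[J,\ S]=K_0N_0^{-1}$, that is,
\begin{equation}\label{eq:JS}
K_0=JP_0+S\Ka .
\end{equation}
By Lemma~\ref{lem:ann}, $\det N_0$ has finitely many zeros $\lambda_1,\dots,\lambda_l$ in $\D$, listed with multiplicity, and $|\lambda_i|<r$. For an integer $k$, to be fixed in Lemma~\ref{lem:loop}, let
\[
g(\lambda)=\prod_{i=1}^l(\lambda^k-\lambda_i^k),\qquad D=kl .
\]
The real polynomial $g$ cancels the poles of $N_0^{-1}$, so $gJ,gS\in\Hi$. Also $g(\lambda)/\lambda^D\to1$ uniformly on $\An$ as $k\to\infty$. Define
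\begin{equation}\label{eq:R}
R=g\,(K_0-S\Ka)=gJP_0,\qquad \zeta=R\xi .
\end{equation}
The first expression shows that $R\in\Hi$ is measured, so the controller can compute $\zeta_t$ from $v_0,\dots,v_t$.

\paragraph{The local controller}
Given a level $\sigma>0$, let
\[
\phi_t=(v_{t-1},v_{t-2},\dots,v_0,0,\dots)\in\ell_2,\qquad \mu_t=\sigma^2+\|v\|_{t-1}^2 .
\]
The controller predicts $\zeta_{t+D}$ by $\theta_t\phi_t$, where $\theta_0=\dots=\theta_D=0$ and
\begin{equation}\label{eq:lms}
\theta_{t+D+1}=\theta_t+(\zeta_{t+D}-\theta_t\phi_t)\,\phi_t^\top/\mu_t .
\end{equation}
After observing $e_t$, it chooses the unique $q_t$ (Lemma~\ref{lem:nom}) for which
\begin{equation}\label{eq:law}
(K_0\xi)_t=\theta_t\phi_t .
\end{equation}

\paragraph{The budget}
The supervisor (Algorithm~\ref{alg}) works in epochs. Each epoch receives an energy budget proportional to the energy observed before it began. An action is applied only if the remaining budget covers it.

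\begin{algorithm}[ht]
\caption{BPS: Budgeted Predictive Stabilization}\label{alg}
\textbf{Input:} local controllers numbered $0,\dots,M-1$; constants $c_0$ and $\Gamma$.
\begin{algorithmic}[1]
\STATE $\tau_0\gets0$.
\FOR{epochs $j=0,1,\dots$}
\STATE $\sigma_j\gets2c_0\|v\|_{\tau_j-1}$ and $b\gets\Gamma^2\sigma_j^2$.
\STATE Start local controller $j\bmod M$ at level $\sigma_j$, with $\tau_j$ as its time zero and an empty past.
\FOR{$t=\tau_j,\tau_j+1,\dots$}
\STATE Observe $e_t$ and compute the proposal $\bar q_t$ from~\eqref{eq:lms}--\eqref{eq:law}. If $\sigma_j=0$, take $\bar q_t=0$.
\IF{$|e_t|^2+|\bar q_t|^2\le b$}
\STATE Apply $q_t=\bar q_t$ and set $b\gets b-|v_t|^2$.
\ELSE
\STATE Apply $q_t=0$, set $\tau_{j+1}\gets t+1$ and end the epoch.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results}
\subsection{Main Results}
\begin{theorem}\label{thm:main}
For the plant~\eqref{eq:plant} and any $\rho>0$, the following are equivalent:
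\begin{enumerate}[label=(\roman*)]
\item one controller stabilizes $\cB_\rho$;
\item each rational $\Delta\in\cB_\rho$ is stabilized by a controller that may depend on $\Delta$;
\item Assumption~\ref{ass:pt} holds.
\end{enumerate}
When they hold, Algorithm~\ref{alg} with suitable inputs stabilizes $\cB_\rho$.
\end{theorem}
The proof is completed in Appendix~\ref{app:main}.

The condition can be stated without reference to $\Delta$. Call a pair of complex vectors $(\alpha,\beta)$ {\em critical at $\lambda$} if $\beta\ne0$ and, at that point, either
\[
T_3\beta=0,\ \ \alpha=T_1\beta\qquad\text{or}\qquad T_2^\top\beta=0,\ \ \alpha=T_1^\top\beta .
\]

\begin{corollary}[The margin]\label{cor:margin}
$\cB_\rho$ can be stabilized if and only if $\rho\gamma<1$ on $\T\cup[-1,1]$ and
\begin{equation}\label{eq:pick}
\frac{\rho^2|\alpha|^2-|\beta|^2}{1-|\lambda|^2}<\frac{|\rho^2\alpha^\top\alpha-\beta^\top\beta|}{|1-\lambda^2|}
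\end{equation}
for every non-real $\lambda\in\D$ and every pair critical at $\lambda$. Moreover,
\[
\sup_{\lambda\in\T\cup[-1,1]}\gamma(\lambda)\ \le\ \frac1{\rs}\ \le\ \sup_{|\lambda|\le1}\gamma(\lambda).
\]
\end{corollary}
Condition~\eqref{eq:pick} arises because $\Delta$ has real coefficients. Whenever $\gamma$ peaks on the circle or the real axis, $1/\rs$ is exactly $\gamma_\infty$ with its infimum and supremum exchanged.

\begin{corollary}[Additive uncertainty]\label{cor:add}
Let $G_0$ be any strictly causal, stabilizable and detectable finite-dimensional plant. For every $\rho<\infty$, one controller stabilizes all the plants $G_0+\lambda\Delta$ with $\Delta\in\cB_\rho$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:main}.

\paragraph{On the guarantee}
The gain bound comes from a compactness argument and may be very large, and BPS stores its whole past within an epoch. The theorem determines the margin, not the best gain or the smallest controller. Since the gain is finite and has no additive constant, the small-gain theorem shows that BPS also tolerates further nonlinear time-varying perturbations of sufficiently small gain.

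\subsection{Analysis}\label{sec:analysis}
Throughout, Assumption~\ref{ass:pt} holds and $\Delta_0$ is fixed.

\paragraph{A static adversary yields a fixed regression}
Let $E=[T_1;T_3](\Delta-\Delta_0)$, so that $P_0=P_\Delta+E[I,\ 0,\ 0]$. Substituting this and~\eqref{eq:obs} into~\eqref{eq:R} gives
\begin{equation}\label{eq:split}
R=VP_\Delta+\Theta,\qquad V=gJ(I+EZ_\Delta),\qquad\Theta=gJEL_\Delta .
\end{equation}
For fixed $k$, both $V$ and $\Theta$ are bounded in $\Hi$ uniformly over $\cB_\rho$, and $\Theta$ is measured. Write
\[
\Theta=\Th+\lambda^D\Tt,
\]
where $\Th$ is the Taylor polynomial of degree $D$, so that $\Tt(0)=0$. As $\Delta\to\Delta_0$, we have $\Theta\to0$ locally uniformly, because $L_\Delta$ stays bounded. Cauchy's estimates and the maximum principle then give
\begin{equation}\label{eq:small}
\|\Th\|_\infty\to0,\qquad \sup_{|\lambda|\le r}\|\Tt(\lambda)\|\to0 .
\end{equation}
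Let $\theta$ list the $v$-columns of the coefficients of $\Tt$, so that $(\Tt\xi)_t=\theta\phi_t$. By~\eqref{eq:split},
\begin{equation}\label{eq:reg}
\zeta_{t+D}=\theta\phi_t+\nu_t,\qquad \nu_t=(V\delta+\Th\xi)_{t+D}.
\end{equation}
Parseval's identity bounds the Frobenius norm by $\|\theta\|_F^2\le\dim(q)\|\Theta\|_\infty^2$, whatever the order of $\Delta$.

\paragraph{Exact prediction stabilizes}
With the prediction error $\varepsilon_t=(\theta_t-\theta)\phi_t$, the closed loop~\eqref{eq:P},~\eqref{eq:law} becomes
\begin{equation}\label{eq:loop}
W_\Delta\xi=(\delta,\varepsilon),\qquad W_\Delta=[P_\Delta;\ K_0-\Tt].
\end{equation}
On $|\lambda|\le r$ this loop is close to the loop of $K_0$ with $\Delta_0$. On $\An$ it is close, up to row operations, to the loop of $\Ka$ with $\Delta$. Both are invertible, which gives the central lemma.

\begin{lemma}\label{lem:loop}
There are $k$, a constant $c_1$ and a neighborhood $\cU'$ of $\Delta_0$ in $\cB_\rho$ such that $W_\Delta^{-1}\in\Hi$ and $\|W_\Delta^{-1}\|_\infty\le c_1$ for all $\Delta\in\cU'$.
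\end{lemma}

\paragraph{Prediction errors multiply the energy by a bounded factor}
Because $\theta$ is fixed, the sum of the relative errors $|\varepsilon_t|^2/\mu_t$ is bounded. It need not be small: Gr\"onwall's inequality takes the place of a small-gain condition.

\begin{lemma}\label{lem:local}
There are $\Gamma_0<\infty$ and a neighborhood $\cU$ of $\Delta_0$ in $\cB_\rho$ with the following property. For all $\Delta\in\cU$, $\sigma>0$ and $t\ge0$, the local controller at level $\sigma$ guarantees
\[
\|\delta\|_t\le\sigma\quad\Longrightarrow\quad\|\xi\|_t\le\Gamma_0\sigma .
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:local}.

\paragraph{The supervisor}
Finitely many of these neighborhoods cover $\cB_\rho$. Once the observed energy exceeds the disturbance energy, a correct local controller cannot exhaust its budget, and one is reached within $M$ epochs.

\subsection{Extension: Structured Uncertainty}
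The shape of the ball enters the construction only through Lemma~\ref{lem:ann}. The same proof therefore stabilizes any closed subset of $\cB_\rho$ whose members are regular on $\D$ and for which the conclusion of that lemma holds. For block-diagonal $\Delta$, that conclusion holds if some continuous $Q$ on $\T$, with $Q(\bar\lambda)=\overline{Q(\lambda)}$, makes $I-(T_1+T_2QT_3)(\lambda)X$ invertible for all $\lambda\in\T$ and all complex block-diagonal $X$ of norm at most $\rho$. This $Q$ need not be causal. We claim only sufficiency in the structured case.

\section{Examples}
The table gives the exact margins for two scalar families with a pole $a>1$ and a delay $p\ge1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Plant & $\rl=\rd$ & $\rs$\\
\midrule
$\lambda/(1-a\lambda)+\lambda\Delta$ & $1/(a^2-1)$ & $\infty$\\
$(1+\Delta)\,\lambda^p/(1-a\lambda)$ & $a^{-p}$ & $1$\\
\bottomrule
\end{tabular}
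\end{center}
\textbf{Linear margins:} The complementary sensitivities of the stabilizing LTI controllers for $\lambda^p/(1-a\lambda)$ are the functions $\lambda^ph$ with $h$ stable, rational and $h(1/a)=a^p$. In the second family, $\Delta$ sees $\lambda^ph$, whose least norm is $a^p$. In the first, $p=1$ and $\Delta$ sees $(1-a\lambda)\lambda h$. On $\T$ this has the modulus of $(a-\lambda)h$, whose least norm is $a^2-1$.

\textbf{Static margins:} The first is Corollary~\ref{cor:add}. A rational member of the second family can be stabilized exactly when $1+\Delta(1/a)\ne0$, so Theorem~\ref{thm:main} gives $\rs=1$. A delay thus shrinks the linear margin exponentially and leaves the static margin unchanged.

\section{Conclusion and Future Works}
Against a time-varying perturbation, the $H^\infty$ margin limits every controller. Against a time-invariant one, the only obstruction is a plant in the ball that cannot be stabilized at all. It remains to determine how the best gain grows between the two margins, and how much memory a controller needs there. Exact conditions for structured uncertainty are also open. So is continuous time, where a bound in $H^\infty$ does not imply the $H^2$ bound on which our predictor relies.

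\appendices
\section{Supporting Results}
We use the following published results. Where a solution $X$ has complex coefficients and the data are symmetric under conjugation, $(X(\lambda)+\overline{X(\bar\lambda)})/2$ is a real solution of no larger norm.

\begin{fact}[Parrott, Arveson~\cite{parrott,arveson}]\label{f:dist}
Let $(\mathcal X_k)$ and $(\mathcal Y_k)$ be finite decreasing chains of subspaces of two finite-dimensional inner product spaces. The distance from an operator $W$ to $\{X:\ X\mathcal X_k\subseteq\mathcal Y_k\text{ for all }k\}$ is the maximum of $\operatorname{dist}(Wf,\mathcal Y_k)$ over $k$ and unit vectors $f\in\mathcal X_k$. In particular, $\gamma(\lambda)$ is the maximum of $|\alpha|/|\beta|$ over pairs critical at $\lambda$, and is zero if there are none.
\end{fact}

\begin{fact}[Tangential Nevanlinna--Pick~\cite{bgr}]\label{f:pick}
Given finitely many $\lambda_i\in\D$ and vectors $\alpha_i,\beta_i$, an analytic $X$ with $\|X\|_\infty\le\rho$ and $X(\lambda_i)\alpha_i=\beta_i$ exists if and only if the matrix $[(\rho^2\alpha_i^*\alpha_j-\beta_i^*\beta_j)/(1-\bar\lambda_i\lambda_j)]$ is positive semidefinite. It can then be chosen rational.
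\end{fact}

\begin{fact}[Matrix corona theorem~\cite{carleson,fuhrmann}]\label{f:corona}
If $X\in\Hi$ satisfies $X(\lambda)^*X(\lambda)\succeq\eta I$ on $\D$ with $\eta>0$, then $X$ has a left inverse in $\Hi$. Its norm is bounded in terms of $\eta$, $\|X\|_\infty$ and the dimensions.
\end{fact}

\begin{fact}[Tolokonnikov's lemma, real form~\cite{ms}]\label{f:tol}
A matrix with a right inverse in $\Hi$ can be completed, by adding rows, to a square matrix that is invertible in $\Hi$.
\end{fact}

\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}
Writing out null vectors shows the following.
\begin{quote}
$(\ast)$ $\Delta$ fails to be regular at $\lambda$ exactly when $\Delta(\lambda)\alpha=\beta$ for a critical pair of the first kind, or $\Delta(\lambda)^\top\alpha=\beta$ for one of the second kind.
\end{quote}

\emph{Step 1 (a rational $\Delta$ that can be stabilized is regular on the closed disc).}
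Regularity at $0$ holds because $T_1(0)=0$. Let $0<|\lambda_0|\le1$ and $h=1/(1-\lambda/\lambda_0)$. The coefficients of $h$ are not in $\ell_2$, but $hX$ is stable whenever $X$ is stable, rational and zero at $\lambda_0$.

Suppose $\beta^\top[I-T_1\Delta,\ -T_2]$ vanishes at $\lambda_0$, with $\beta\neq0$. Take $n=0$ and let $d$ be an impulse at time zero with $\beta^\top d_0\ne0$. Then $(z,q)\in\ell_2$, and
\[
h\,\beta^\top d_0=h\,\beta^\top[I-T_1\Delta,\ -T_2](z,q)\in\ell_2 ,
\]
a contradiction.

Suppose $[I-T_1\Delta;\ -T_3\Delta]\alpha$ vanishes at $\lambda_0$, with $\alpha\ne0$. Then $\xi=(h\alpha,0,0)$ is not in $\ell_2$, while $\delta=P_\Delta\xi$ is. The same holds for their real parts or for their imaginary parts. A stabilizing controller answers $e\equiv0$ with $q\equiv0$, so this is a closed-loop trajectory. That is again a contradiction.

\emph{Step 2 (the open disc).}
Let $\Delta\in\cB_\rho$ and $\lambda_0\in\D$. By Fact~\ref{f:pick}, some rational member of $\cB_\rho$ agrees with $\Delta$ at $\lambda_0$ and $\bar\lambda_0$. By Step~1, $\Delta$ is regular at $\lambda_0$.

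\emph{Step 3 (the circle and the real axis).}
Suppose $\lambda_0\in\T\cup[-1,1]$ and $\rho\gamma(\lambda_0)\ge1$. Fact~\ref{f:dist} gives a critical pair with $|\beta|\le\rho|\alpha|$, which can be taken real if $\lambda_0$ is real. The matrix $\beta\alpha^*/|\alpha|^2$ maps $\alpha$ to $\beta$ and has norm at most $\rho$.

It is the value at $\lambda_0$ of a real rational stable function of the same norm. For real $\lambda_0$, take a constant. Otherwise, replace each entry of $\beta$ and of $\alpha^*$ by its modulus times an all-pass function with the required phase at $\lambda_0$. The functions $\pm1$ and $\pm(\lambda-s)/(1-s\lambda)$, for $-1<s<1$, supply every phase. By $(\ast)$, this function or its transpose is not regular at $\lambda_0$, contradicting Step~1. Hence $\rho\gamma<1$ on $\T\cup[-1,1]$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:ann}--\ref{lem:nom}}\label{app:linear}
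\begin{proof}[Proof of Lemma~\ref{lem:ann}]
The condition $\rho\|T_1+T_2QT_3\|<1$ is convex in $Q$, open in $(\lambda,Q)$, symmetric under conjugation, and solvable at each point of $\T$. A partition of unity, followed by symmetrization, gives a continuous solution with $Q(\bar\lambda)=\overline{Q(\lambda)}$. By Fej\'er's theorem there is then a solution of the form $\lambda^{-m}$ times a real polynomial. Replacing $\lambda^{-m}$ by $(\lambda-s)^{-m}$ for a small $s>0$ gives a solution $Q=Y/\chi$, where $Y$ is a real polynomial and $\chi=(1-\lambda/s)^m$.

Let $T_Q=T_1+T_2QT_3$. By continuity, there is $r\in(s,1)$ with $\max_{r\le|\lambda|\le1}\rho\|T_Q(\lambda)\|<1$. Put $\Ka=[0,\ -Y,\ \chi I]$. At a point of $\An$, the equation $N_\Delta\xi=(d,n,f)$ has the unique solution
\[
z=(I-T_Q\Delta)^{-1}(d+T_2Qn+T_2f/\chi),\qquad e=T_3\Delta z+n,\qquad q=Qe+f/\chi .
\]
Every factor is bounded uniformly over $\An\times\cB_\rho$.
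\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
The smallest singular values of the two matrices in the definition of regularity are bounded away from zero on $\D\times\cB_\rho$. On $\An$ this follows from Lemma~\ref{lem:ann}, because up to zero blocks they are a block row and a block column of $N_\Delta$. On $|\lambda|\le r$ it follows from regularity and compactness.

Fact~\ref{f:corona} now gives uniformly bounded left inverses $Z_\Delta$ of the $z$-column of $P_\Delta$. Define $L_\Delta$ by~\eqref{eq:obs}. It is measured and uniformly bounded. Then $z=Z_\Delta\delta+L_\Delta\xi$, which gives~\eqref{eq:o1}.

Since $T_1$ and $T_2$ are strictly causal, $\|z\|_t$ is at most a constant times $\|\xi\|_{t-1}+\|\delta\|_t$. The same is then true of $|e_t|$, and~\eqref{eq:o1} gives~\eqref{eq:o2}. Finally, $P_\Delta\xi^\tau=\delta-P_\Delta(\xi-\xi^\tau)$ and $\|\xi-\xi^\tau\|_t=\|\xi\|_{\tau-1}$, so~\eqref{eq:o1} gives~\eqref{eq:o3}. We take $c_0$ large enough for all three.
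\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nom}]
By the lower bound just proved and Facts~\ref{f:corona} and~\ref{f:tol}, some row $[X_1,\ X_2]$ completes $[I-T_1\Delta_0,\ -T_2]$ to a matrix invertible in $\Hi$. Then $[P_0;\ [X_1,\ 0,\ X_2]]$ is invertible in $\Hi$: its first and third block rows determine $(z,q)$, and its second determines $e$. Put
\[
K_0=X_1L_0+[0,\ 0,\ X_2]=[X_1,\ 0,\ X_2]-X_1Z_0P_0 .
\]
This is measured, and $[P_0;K_0]$ differs from the previous matrix by a row operation over $\Hi$. At $\lambda=0$ it is block lower triangular, so the $q$-block of $K_0(0)$ is invertible.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:loop} and~\ref{lem:local}}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:loop}]
\emph{Step 1 (the annulus).} Let $\psi=g/\lambda^D$, and consider only $k$ so large that $|\psi|\le2$ on $\An$. By~\eqref{eq:R} and~\eqref{eq:split},
\[
\Tt=\psi\,(K_0-S\Ka)-\lambda^{-D}VP_\Delta-\lambda^{-D}\Th .
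\]
Therefore
\begin{equation}\label{eq:W}
W_\Delta=\begin{bmatrix}I&0\\ \psi J(I+EZ_\Delta)&S\end{bmatrix}N_\Delta
+\begin{bmatrix}0\\(1-\psi)(K_0-S\Ka)+\lambda^{-D}\Th\end{bmatrix}.
\end{equation}
The functions $J$, $S$ and $S^{-1}$ do not depend on $k$. They are bounded on $\An$ by Lemmas~\ref{lem:ann} and~\ref{lem:nom}, since~\eqref{eq:JS} says that
\[
\begin{bmatrix}I&0\\J&S\end{bmatrix}=[P_0;K_0]\,N_0^{-1}.
\]
Hence the first term of~\eqref{eq:W} has an inverse bounded on $\An$ by a constant $c$ that depends on neither $k$ nor $\Delta$.

Fix $k$ so that $|1-\psi|\,\|K_0-S\Ka\|\le1/(4c)$ on $\An$. By~\eqref{eq:small}, $r^{-D}\|\Th\|_\infty\le1/(4c)$ for all $\Delta$ near $\Delta_0$. For these $\Delta$, we get $\|W_\Delta^{-1}\|\le2c$ on $\An$.

\emph{Step 2 (the inner disc).} As $\Delta\to\Delta_0$,~\eqref{eq:small} gives $W_\Delta\to[P_0;K_0]$ uniformly on $|\lambda|\le r$. By Lemma~\ref{lem:nom}, $W_\Delta^{-1}$ is uniformly bounded there for $\Delta$ near $\Delta_0$.

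The two regions cover $\D$, so $W_\Delta^{-1}$ is analytic and uniformly bounded on $\D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $k,c_1,\cU'$ as in Lemma~\ref{lem:loop}. Let $c_2$ bound $\|V\|_\infty$ and $\|\theta\|_F$ over $\cB_\rho$, and set
\[
\Lambda=(D+1)c_2^2+(c_2+1)^2,\qquad\Gamma_0^2=(1+c_1^2)\exp(c_1^2\Lambda).
\]
By~\eqref{eq:small}, there is a neighborhood $\cU\subseteq\cU'$ on which $\|\Th\|_\infty\le1/\Gamma_0$. Fix $\Delta\in\cU$. We argue by induction on $t$. Suppose $\|\delta\|_t\le\sigma$. The induction hypothesis gives $\|\xi\|_{t-1}\le\Gamma_0\sigma$, which is trivial for $t=0$.

\emph{Step 1 (the regression noise).} By~\eqref{eq:reg},
\[
\sum_{s\le t-D-1}|\nu_s|^2\le\|V\delta+\Th\xi\|_{t-1}^2\le(c_2+1)^2\sigma^2 .
\]

\emph{Step 2 (the relative errors).} Let $\tilde\theta_s=\theta_s-\theta$ and $\kappa_s=|\varepsilon_s|^2/\mu_s$. By~\eqref{eq:lms} and~\eqref{eq:reg}, $\tilde\theta_{s+D+1}=\tilde\theta_s-(\varepsilon_s-\nu_s)\phi_s^\top/\mu_s$. Since $|\phi_s|^2\le\mu_s$,
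\[
\|\tilde\theta_{s+D+1}\|_F^2\le\|\tilde\theta_s\|_F^2+\frac{|\varepsilon_s-\nu_s|^2-2\langle\varepsilon_s,\varepsilon_s-\nu_s\rangle}{\mu_s}
=\|\tilde\theta_s\|_F^2-\kappa_s+\frac{|\nu_s|^2}{\mu_s}.
\]
We use this for $s\le t-D-1$, and the bound $\kappa_s\le\|\tilde\theta_s\|_F^2$ for the remaining $s\le t$. Summing along each residue class modulo $D+1$, and using $\mu_s\ge\sigma^2$ and Step~1, we obtain
\[
\sum_{s\le t}\kappa_s\le(D+1)\|\theta\|_F^2+(c_2+1)^2\le\Lambda .
\]

\emph{Step 3 (the energy).} For $-1\le s\le t$, put $U_s=(1+c_1^2)\sigma^2+c_1^2\sum_{i=0}^s\kappa_i\mu_i$. By~\eqref{eq:loop} and Lemma~\ref{lem:loop}, $\sigma^2+\|\xi\|_s^2\le U_s$. In particular $\mu_s\le U_{s-1}$, so $U_s\le(1+c_1^2\kappa_s)U_{s-1}$. It follows that
\[
\|\xi\|_t^2\le U_t\le(1+c_1^2)\sigma^2\exp(c_1^2\Lambda)=\Gamma_0^2\sigma^2. \qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}
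\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (i)$\Rightarrow$(ii) is immediate, and (ii)$\Rightarrow$(iii) is Lemma~\ref{lem:nec}. Assume (iii). By compactness, some $M$ of the neighborhoods in Lemma~\ref{lem:local} cover $\cB_\rho$. Run Algorithm~\ref{alg} with the corresponding local controllers, with $\Gamma$ the largest of their constants $\Gamma_0$, and with $c_0$ from Lemma~\ref{lem:obs}.

Fix $\Delta\in\cB_\rho$, a disturbance and a horizon $t^*$. Let $\eta=\|\delta\|_{t^*}$. If $\eta=0$, all signals vanish up to $t^*$, so assume $\eta>0$. We consider only epochs that start by time $t^*$. The numbers $m_j=\|v\|_{\tau_j-1}$ are nondecreasing, and $m_0=0$.

\emph{Step 1 (growth in one epoch).} The accepted steps of epoch $j$ add at most $\Gamma^2\sigma_j^2$ to the energy of $v$. A rejected step adds $|e_t|^2$, which is bounded by~\eqref{eq:o2}. Thus, for every $t\le t^*$ in epoch $j$,
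\begin{equation}\label{eq:growth}
\|v\|_t\le c_3\max(m_j,\eta),\qquad c_3=(1+c_0)(1+2c_0\Gamma)+c_0 .
\end{equation}

\emph{Step 2 (a correct epoch does not end).} Suppose that $m_j\ge\eta$ and that the neighborhood used in epoch $j$ contains $\Delta$. Suppose a proposal of this epoch is rejected at a time $t\le t^*$, and consider the trajectory in which it is applied instead. Since $P_\Delta$ is time-invariant, $\xi^{\tau_j}$ is, after a shift, a trajectory of the local controller with disturbance $P_\Delta\xi^{\tau_j}$. By~\eqref{eq:o3}, this disturbance has norm at most $2c_0m_j=\sigma_j$ up to time $t$. Lemma~\ref{lem:local} gives $\|\xi^{\tau_j}\|_t\le\Gamma\sigma_j$. The proposal was therefore within the budget, a contradiction.

\emph{Step 3 (the gain).} If $m_j<\eta$ for all $j$, then~\eqref{eq:growth} gives $\|v\|_{t^*}\le c_3\eta$. Otherwise let $j_0\ge1$ be the first epoch with $m_{j_0}\ge\eta$. By~\eqref{eq:growth}, $m_{j_0}\le c_3\eta$. One of any $M$ consecutive epochs uses a neighborhood containing $\Delta$. By Step~2, $t^*$ therefore lies in an epoch numbered at most $j_0+M-1$. Applying~\eqref{eq:growth} at most $M$ more times gives $\|v\|_{t^*}\le c_3^{M+1}\eta$. In both cases~\eqref{eq:o1} yields
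\[
\|\xi\|_{t^*}\le c_0\big(c_3^{M+1}+1\big)\|\delta\|_{t^*}.
\]
The constant does not depend on $\Delta$, $\delta$ or $t^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
If $\rho\gamma(\lambda)<1$, then $\rho|\alpha|<|\beta|$ for every pair critical at $\lambda$, by Fact~\ref{f:dist}. By $(\ast)$, every $\Delta\in\cB_\rho$ is then regular at $\lambda$. Conversely, Step~3 of Appendix~\ref{app:nec} shows that $\rho\gamma<1$ on $\T\cup[-1,1]$ is necessary. With Theorem~\ref{thm:main}, these two statements give the bounds on $1/\rs$.

Now let $\lambda\in\D$ be non-real. A real function of norm at most $\rho$ maps $\alpha$ to $\beta$ at $\lambda$ exactly when the interpolation problem with data $(\lambda,\alpha,\beta)$ and $(\bar\lambda,\bar\alpha,\bar\beta)$ is solvable. By Fact~\ref{f:pick}, this happens exactly when~\eqref{eq:pick} fails. Together with $(\ast)$, this shows that the stated test is equivalent to Assumption~\ref{ass:pt}.
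\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
The family has the form~\eqref{eq:plant}, with $u_{t-1}$ appended to the state and used as $z_t$, $B_1=0$ and $D_{21}=I$. For rational $\Delta$, the plant is the parallel connection of $G_0$ with a stable finite-dimensional system. It is stabilizable and detectable, so an observer-based LTI controller stabilizes it. Condition (ii) of Theorem~\ref{thm:main} thus holds for every $\rho$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}
The small-gain theorem gives $\rd\ge\rl$. For the converse, let $\rho>\rho'>1/\gamma_\infty$, and suppose a controller achieves $\|\xi\|_t\le G\|\delta\|_t$ against the dynamic adversary of radius $\rho$. Let $\eta>0$ be small, as specified in Step~3.

\emph{Step 1 (a finite horizon).} On a horizon of $N$ steps, each block lower triangular $Q$ defines a map
\[
(w,\omega)\mapsto\big(\rho'(T_1w+T_2q),\ \eta q\big),\qquad q=Q(T_3w+\eta\omega).
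\]
Suppose that for every $N$ some $Q_N$ makes this map a contraction. Then $\|Q_N\|\le\eta^{-2}$. The restriction of $Q_N$ to a window of consecutive times also gives a contraction, because the $T_i$ are lower triangular Toeplitz. By convexity, so does the average over all windows of a given length. As $N\to\infty$ these averages become Toeplitz, and a diagonal subsequence gives $Q\in\Hi$ with $\rho'\|T_1+T_2QT_3\|_\infty\le1$. This contradicts the choice of $\rho'$.

Fix an $N$ for which no $Q$ gives a contraction. Apply Fact~\ref{f:dist}, taking $\mathcal X_k$ to be the pairs $(w,\omega)$ for which $T_3w+\eta\omega$ vanishes before time $k$, and $\mathcal Y_k$ the vectors $(\rho'T_2q,\eta q)$ for which $q$ vanishes before time $k$, for $0\le k\le N$. We obtain $k$ and a unit vector $(w^\circ,\omega^\circ)\in\mathcal X_k$ such that
\begin{equation}\label{eq:arv}
\rho'^2\|T_1w^\circ+T_2q\|_{N-1}^2+\eta^2\|q\|_{N-1}^2\ge1\quad\text{whenever $q$ vanishes before time $k$.}
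\end{equation}

\emph{Step 2 (the signals).} Drive~\eqref{eq:normal} and the controller with $d=0$ and $(w,n)=\pm(w^\circ,\eta\omega^\circ)$ on consecutive blocks of length $N$. Given the earlier blocks, the two signs produce the same $e$, and hence the same $q$, on the first $k$ steps of the block. Half the difference of the two responses therefore satisfies~\eqref{eq:arv}. By convexity, one sign makes the sum of $\rho'^2|z_t|^2+\eta^2|q_t|^2$ over the block at least $1$. We choose that sign in every block.

\emph{Step 3 (the adversary can pay for them).} Let $w^1$ be the first block of $w$, extended by zero, and use the disturbance $\delta=(T_1w^1,\ n+T_3w^1)$. Let $\Delta$ output $w-w^1$ for as long as this respects its gain bound, and zero afterwards.

Suppose $\Delta$ reproduces $w-w^1$ on the first $j$ blocks, as it does for $j=1$. With $t=jN-1$ and $c=\|T_1\|_\infty^2+2\|T_3\|_\infty^2$, we have
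\begin{equation}\label{eq:dyn}
\|\xi\|_t^2\le G^2(c+2j\eta^2),\qquad\rho'^2\|z\|_t^2\ge j-\eta^2G^2(c+2j\eta^2).
\end{equation}
If $\eta$ is small in terms of $G,c,\rho,\rho'$, the second bound gives $\rho^2\|z\|_t^2\ge j$ for every $j\geq1$. This covers the energy of blocks $2,\dots,j+1$, so the induction continues. The first bound in~\eqref{eq:dyn} then gives $j\le\rho^2G^2(c+2j\eta^2)$ for all $j$, which is false once $2\rho^2G^2\eta^2<1$. \hfill$\square$

\end{document}
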